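# Stagnation Time of Two-Ant ACO on Arbitrary Problems and Its Analysis by Time Reversal

Claude

*Autonomous unpublished manuscript*

*Abstract*—**An ant colony with constant evaporation and no pheromone bounds eventually repeats one solution forever. We determine, up to one logarithmic factor, how long a problem can postpone this for two ants. The ants walk on any acyclic construction graph with $N$ edges and choose edges in proportion to pheromone. The evaporation rate is $\rho\le1/4$, and a normalized deposit is shared between the two current solutions by any memoryless rule. We prove that the colony stagnates after $O(\rho^{-2}\log N\log(N/\rho))$ expected iterations. The objective may be deceptive, noisy, or changing independently of the run. A constant objective already needs $\Omega(\rho^{-2}\log N)$ iterations on the graph for bit strings. We also prove that the compact genetic algorithm without margins, with $n\ge2$ bits and step $1/K$, terminates in $O(K^2\log K\log n)$ expected iterations on every fixed function. Within these times, both algorithms essentially find the optimum or lose it for good. With three ants and a noisy objective, stagnation can take time exponential in $1/\rho$.**

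*Index Terms*—**ant colony optimization, deceptive problems, stagnation time, compact genetic algorithm, time reversal**

## I. INTRODUCTION

Ant colony optimization (ACO) builds solutions by random walks on a construction graph and reinforces the edges of good walks. Its theory distinguishes convergence in value, where an optimum is built at least once, from convergence in solution, where the colony ends up building optima only [2]. Both can be enforced by suitable pheromone bounds or evaporation schedules [3, 4, 5].

Chen, Sun and Wang [1] point out that such guarantees exclude the geometric decay caused by a constant evaporation rate, and that early runtime results used a single ant. They study the deceptive $n$-bit trap problem, in the hope that its running time bounds that of all other problems. We take up the underlying question: *for how long can an arbitrary problem keep a colony with constant evaporation searching?* Our update rule differs from theirs, and we use none of their theorems.

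It is known that the search ends. Costa, Jones and Kroese [6] and Wu and Kolonko [7] prove convergence to a single solution for cross-entropy algorithms with a constant smoothing parameter, which include iteration-best ACO. They give no polynomial bound on the time.

Quantitative results need information about the problem. Two-ant ACO has been analysed on OneMax [8, 9] and on dueling bandits [10]. Its close relative, the compact genetic algorithm (cGA) [11], has been analysed on linear functions [12] and on many other benchmarks. Rastegar and Hariri [13] study the cGA on general injective functions through a differential equation and leave its convergence rate open. The closest result to ours is due to Doerr and Zheng [14]. They show that a *neutral* bit, one that never affects fitness, settles in $\Theta(\rho^{-2})$ iterations of iteration-best ACO and in $\Theta(K^2)$ iterations of the cGA. Their proof uses the martingale property of such a bit, which selection destroys. We know of no earlier polynomial bound for either algorithm that holds on all functions.

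This paper shows that the neutral time scale is, up to a logarithm, the worst case. Theorem 1 proves the bound $O(\rho^{-2}\log N\log(N/\rho))$ for the two-ant colonies of Definition 1, on all acyclic construction graphs. Theorem 2 proves the bound $O(K^2\log K\log n)$ for the cGA without margins. Theorem 3 gives nearly matching lower bounds and shows that Theorem 1 fails for three ants. Theorem 4 draws the consequences for value convergence.

The proofs use no potential function adapted to the objective. We find a measure on pheromone vectors under which the run, read backwards, is governed by a law for the two ants that does not depend on the objective. A colony that stays undecided for long cannot be consistent with both its forward and its backward law.

Several ideas come from other fields. Combining forward and backward martingales goes back to Lyons and Zheng [15]. Our measure is a discrete-time counterpart of the volume preserved by replicator dynamics [16], and similar densities on flows occur for Dirichlet environments [17]. That an incompressible drift cannot lower the principal eigenvalue of a diffusion is well known [18]. Cauvin, Legacci and Mertikopoulos [19] show, in a different continuous-time model, that noise drives learning in games towards pure strategies.

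Section II defines the colony. Section III constructs its time reversal, and Section IV proves the main theorem. Section V treats the cGA. Section VI contains the lower bounds, Section VII discusses value convergence, and Section VIII concludes.

## II. THE TWO-ANT COLONY

A *construction graph* is a directed acyclic multigraph with one source, one sink and $N\ge2$ edges, each on a source–sink path. Solutions are source–sink paths, identified with their indicator vectors. The *$n$-bit graph* is a chain of $n$ pairs of parallel edges.

For a pheromone vector $\tau$, let $\tau_v$ be the total pheromone on the edges leaving $v$. An ant at $v$ takes the edge $e$ with probability $\tau_e/\tau_v$. The law of its path is denoted by $P_\tau$. Sums and products over vertices always omit the sink.

**Definition 1 (two-ant colony)** Let $0<\rho\le1/4$ and $0<\tau_e(0)\le1$ for all $e$. In iteration $t\ge1$, two paths $x_t,y_t$ are drawn independently from $P_{\tau(t-1)}$, and

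$$\tau(t)=(1-\rho)\tau(t-1)+\rho\big(a_tx_t+(1-a_t)y_t\big),\qquad a_t=a_t(x_t,y_t)\in[0,1].\tag{1}$$

The functions $a_1,a_2,\dots$ are arbitrary. They may be random, provided that the whole sequence is independent of the random numbers used by the ants.

The iteration-best update gives share $1$ to the better path. The Ant System update of the hyper-cube framework [20] has $a_t=f(x_t)/(f(x_t)+f(y_t))$ for a positive objective $f$. Noisy evaluations, intransitive comparisons and objectives that change independently of the run are all included. In the proof of Theorem 1 we condition on the functions $a_t$, so they are deterministic.

**Definition 2 (stagnation time)** $T_s$ is the least $t$ such that all ants of all iterations after $t$ build one and the same path. This path need not be optimal.

A *flow* is a convex combination of paths. Equivalently, it is a nonnegative edge vector that has outflow $1$ at the source and is conserved at inner vertices. An ant guided by a flow $\sigma$ stays in its support. It uses $e$ with probability $\sigma_e$ and visits $v$ with probability $\sigma_v$. We also run (1) from flows, and the pheromone then remains a flow with the same support.

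Let $q_v$ be the out-degree of $v$ in the support. The *dimension* of the support is

$$d=\sum_v(q_v-1)\le N-1,$$

summed over the vertices of the support. It is zero exactly when the support is one path. A vertex is *branching* if $q_v\ge2$, and $E_b$ is the set of support edges leaving branching vertices. There are at most $d$ branching vertices, and $|E_b|\le2d$.

**Lemma 1** If $\tau$ is positive and $\sigma$ is a flow, the total variation distance between $P_\tau$ and $P_\sigma$ is at most $\|\tau-\sigma\|_1$.

**Proof:** Couple two ants maximally at each vertex. They first part at $v$ with probability at most $\frac12\sum_e|\tau_e\sigma_v/\tau_v-\sigma_e|$, summed over the edges leaving $v$. This is at most
$$\tfrac12\sum_e|\tau_e-\sigma_e|+\tfrac12|\tau_v-\sigma_v|\le\sum_e|\tau_e-\sigma_e|.$$
Now sum over $v$. Q.E.D.

**Lemma 2** If (1) is run from a flow $\sigma(0)$, then every edge $e$ satisfies
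$$E\sum_{t\ge0}\sigma_e(t)\,\mathbf 1\{\sigma_e(t)\le2\rho\}\le2\exp(8).$$

**Proof:** Start an episode whenever $\sigma_e\le2\rho$ and no episode is running. End it when an ant uses $e$. During an episode $\sigma_e$ decays by the factor $1-\rho$, so the episode contributes at most $2$ to the sum. Since $1-u\ge\exp(-2u)$ for $0\le u\le1/2$, an episode lasts forever with probability at least $\exp(-8)$. The expected number of episodes is therefore at most $\exp(8)$. Q.E.D.

## III. TIME REVERSAL OF THE TWO-ANT COLONY

Throughout this section we fix a support of dimension $d\ge1$. A *positive flow* is a flow with exactly this support. Put $\kappa=-\ln(1-\rho)$, so that $\rho\le\kappa\le2\rho$. For an edge $e$ leaving $v$, write $r_e=\sigma_e/\sigma_v$.

Mark one outgoing edge at each vertex. Going through the vertices in topological order shows that a flow is an affine function of its values on the $d$ unmarked edges. In these coordinates the positive flows form an open subset of $\mathbb R^d$, with Lebesgue measure $d\sigma$. Define

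$$\mu(\sigma)=\frac{\prod_v\sigma_v}{\prod_e\sigma_e}.$$

**Lemma 3** We have $\mu\ge1$. For $0<b<1$, the integral of $\mu\,d\sigma$ over the flows with all $\sigma_e\ge b$ is at most $(2\ln(1/b))^d$.

**Proof:** Each $\sigma_v$ is at least the product of the $\sigma_e$ leaving $v$, so $\mu\ge1$.

For an unmarked edge $e$ let $u_e=\ln(\sigma_e/\sigma_{e^\circ})$, where $e^\circ$ is the marked edge with the same tail. The vector $u$ determines $r$, and hence $\sigma$. Since $\sigma_v$ depends only on coordinates at earlier vertices, the Jacobian $\partial\sigma/\partial u$ is block triangular. Its block at $v$ is $\sigma_v(\operatorname{diag}(r)-rr^\top)$, restricted to the unmarked edges. The determinant of this block is
$$\sigma_v^{q_v-1}\prod_e r_e=\frac{\prod_e\sigma_e}{\sigma_v},$$
with products over all edges leaving $v$. Thus $\mu\,d\sigma=du$. On the stated set, $|u_e|\le\ln(1/b)$. Q.E.D.

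Now consider one step of (1), from a positive flow $\sigma$ to $\sigma'$, with paths $x,y$ and any share $a$. Primes denote values at $\sigma'$, and $\Delta$ denotes the change in this step. Let $m_e,m_v\in\{0,1,2\}$ count the ants that use $e$ or $v$. Call $v$ *shared* if $m_v=2$.

At a shared vertex, $\sigma_v'=(1-\rho)\sigma_v+\rho$. Put

$$\eta_v=\frac{\rho}{\sigma_v'},\qquad \ell_v=-\ln(1-\eta_v)=\ln\Big(1+\frac{\rho}{(1-\rho)\sigma_v}\Big).$$

Both numbers are determined by $\sigma$. The function $s\ln(1+c/s)$ increases in $s$ for $c>0$, so

$$\eta_v\le\ell_v,\qquad\sigma_v\ell_v\le\kappa.\tag{2}$$

On the edges leaving a shared vertex we have

$$r'=(1-\eta_v)r+\eta_vz,\tag{3}$$

where $z$ is the probability vector with mass $a$ on the edge of $x$ and mass $1-a$ on the edge of $y$. Define

$$\gamma_v=\begin{cases}-\ell_v&\text{if the ants leave $v$ by different edges},\\ \ln(r_e'/r_e)&\text{if both leave $v$ by $e$.}\end{cases}$$

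The next identity is the key to the paper. Its right side does not involve $a$, and hence does not involve the objective.

**Lemma 4** In every step,
$$\ln\frac{\mu(\sigma')P_{\sigma'}(x)P_{\sigma'}(y)}{\mu(\sigma)P_\sigma(x)P_\sigma(y)}=d\kappa+\sum_{v\text{ shared}}\gamma_v.$$

**Proof:** The left side equals $\sum_vD_v$, where
$$D_v=\sum_{e\text{ leaving }v}(m_e-1)\Delta\ln\sigma_e-(m_v-1)\Delta\ln\sigma_v.$$
An edge or vertex used by exactly one ant has coefficient zero. An unused edge or vertex has $\Delta\ln\sigma=-\kappa$. Hence $D_v=(q_v-1)\kappa$ when $m_v\le1$.

At a shared vertex, $\Delta\ln\sigma_v=\ell_v-\kappa$. If the ants take different edges, then
$$D_v=(q_v-2)\kappa-(\ell_v-\kappa)=(q_v-1)\kappa-\ell_v.$$
If both take $e$, then $D_v=(q_v-1)\kappa+\ln(r_e'/r_e)$. Summing over $v$ proves the claim. Q.E.D.

Lemma 4 says, roughly, that in reversed time two ants at the same vertex draw pheromone without replacement. Edges with very little pheromone need a correction, which is the term $X$ below.

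**Lemma 5** For each positive flow $\sigma'$ there is a probability distribution $Q_{\sigma'}$ on pairs of paths, with both marginals equal to $P_{\sigma'}$, such that every step from $\sigma$ to $\sigma'$ satisfies

$$\mu(\sigma)P_\sigma(x)P_\sigma(y)\le(1-\rho)^d\mu(\sigma')Q_{\sigma'}(x,y)\exp(X).\tag{4}$$

Here $X=X(\sigma,x,y)\ge0$. If $x,y$ are drawn independently from $P_\sigma$, then

$$EX\le2\kappa\sum_{e\in E_b}\sigma_e\mathbf 1\{\sigma_e\le2\rho\}.\tag{5}$$

**Proof:** Call $e$ *heavy* if $\sigma_e'>\rho$. At a vertex $v$ let $\eta=\rho/\sigma_v'$, and let $R$ be the sum of $r_e'$ over the heavy edges leaving $v$. If there is such an edge, then $\eta<1$. For distinct heavy edges $e,g$ leaving $v$, and for each heavy $e$, put

$$c(e,g)=\frac1{1-\eta},\qquad c(e,e)=1-\frac{\eta\,(R-r_e')}{(1-\eta)r_e'}.$$

Put $c=1$ for all other pairs. Then $c$ is symmetric and $\sum_gr_g'c(e,g)=1$ for each $e$. For heavy $e$ we have $r'_e>\eta$, so

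$$c(e,e)\ge\frac{r_e'-\eta}{(1-\eta)r_e'}>0.\tag{6}$$

To define $Q_{\sigma'}$, move two ants through the vertices in topological order. A lone ant at $v$ chooses by $r'$. Two ants at $v$ choose $(e,g)$ with probability $r_e'r_g'c(e,g)$. Given the past, each ant chooses by $r'$, so both marginals are $P_{\sigma'}$. Moreover, $Q_{\sigma'}(x,y)$ is $P_{\sigma'}(x)P_{\sigma'}(y)$ times the product of the factors $c$ at the shared vertices.

We compare these factors with $\exp(-\gamma_v)$.

- If both ants take $e$, then $e$ is heavy. By (3) and (6), $c(e,e)\ge r_e/r_e'=\exp(-\gamma_v)$.
- If they take distinct heavy edges, then $c=\exp(-\gamma_v)$.
- Otherwise $c=1=\exp(-\gamma_v-\ell_v)$, and one of the two edges has $\sigma_e\le\rho/(1-\rho)\le2\rho$.

Let $X$ be the sum of $\ell_v$ over the shared vertices where the ants take different edges, at least one of which has $\sigma_e\le2\rho$. Lemma 4 now gives (4).

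Only branching vertices contribute to $X$. Such a vertex $v$ contributes with probability at most $2\sigma_v\sum_e\sigma_e\mathbf 1\{\sigma_e\le2\rho\}$, summed over the edges leaving it. Together with (2), this gives (5). Q.E.D.

We next need a statistic that tells the two directions of time apart. Let $h_v=-\sum_er_e\ln r_e$ be the entropy of the choice at $v$, and let $h(\sigma)=\sum_vh_v$. Since $\ln q_v\le q_v-1$, we have $0\le h(\sigma)\le d$. Define

$$\xi_\sigma(x)=\ln P_\sigma(x)+\sum_{v\text{ on }x}h_v,\qquad\xi_\sigma(x,y)=\xi_\sigma(x)+\xi_\sigma(y).$$

Under $P_\sigma$, the variable $\xi_\sigma(x)$ is a sum of martingale differences $\ln r_e+h_v$, and so it has mean zero.

**Lemma 6** (a) For $\lambda\ge0$ and every positive flow $\sigma$,
$$\sum_{x,y}Q_\sigma(x,y)\exp(\lambda\xi_\sigma(x,y))\le\exp(3\lambda^2d).$$

(b) In a step of the colony from $\sigma$,
$$E\,\xi_{\sigma'}(x,y)\ge\frac{d\kappa}{10}-E\,\Delta\ln\mu+E\,\Delta h.$$

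**Proof:** (a) By the Cauchy–Schwarz inequality, the sum is at most the mean of $\exp(2\lambda\xi_\sigma(x))$ under $P_\sigma$. We use $\exp(-u)\le1-u+u^2/2$ for $u\ge0$, and $r\ln^2r\le0.55$ on $(0,1]$. At a branching vertex these give
$$\sum_er_e\exp\big(2\lambda(\ln r_e+h_v)\big)\le\exp\Big(2\lambda^2\sum_er_e\ln^2r_e\Big)\le\exp\big(3\lambda^2(q_v-1)\big).$$
At other vertices the left side is $1$. Multiplying these conditional bounds along the walk proves (a).

(b) If $m_v=0$, then $\Delta h_v=0$. Hence $\sum_vm_v\Delta h_v=\Delta h+\sum_{v\text{ shared}}\Delta h_v$, and Lemma 4 yields

$$\xi_{\sigma'}(x,y)-\xi_\sigma(x,y)=d\kappa-\Delta\ln\mu+\Delta h+\sum_{v\text{ shared}}(\gamma_v+\Delta h_v).\tag{7}$$

Condition on $v$ being shared, which has probability $\sigma_v^2$. The ants then leave $v$ independently according to $r$. By (3) and the concavity of entropy, $\Delta h_v\ge-\eta_vh_v$ whatever the share is. If both ants take $e$, the concavity of the logarithm gives
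$$\gamma_v=\ln(1-\eta_v+\eta_v/r_e)\ge\eta_v\ln(1/r_e).$$
They take different edges with probability $\sum_er_e(1-r_e)$. Using $\eta_v\le\ell_v$, we obtain

$$E[\gamma_v+\Delta h_v\mid v\text{ shared}]\ge-\ell_v\,g_v,\qquad g_v=\sum_er_e(1-r_e)\big(1+\ln(1/r_e)\big).$$

We claim that $g_v\le0.9(q_v-1)$.

- If $q_v=1$, then $g_v=0$.
- If $q_v=2$, put $s=r_e(1-r_e)\le1/4$. Then $g_v=s(2+\ln(1/s))\le(2+\ln4)/4<0.85$.
- If $q_v\ge3$, then $g_v\le1-1/q_v+\ln q_v$. This bound is below $1.8$ at $q_v=3$, and it grows by less than $0.9$ when $q_v$ increases by one.

By (2), $\sigma_v^2\ell_v\le\kappa$. So the last sum in (7) has mean at least $-0.9d\kappa$. Since $E\xi_\sigma(x,y)=0$, part (b) follows. Q.E.D.

## IV. STAGNATION TIME OF ACO ON ARBITRARY PROBLEMS

The reversal compares densities, so we first spread the starting point slightly. Let $\varphi$ be a flow whose support has dimension $d\ge1$, and let $0<\delta\le1/4$. Choose $d+1$ affinely independent paths in the support. Let $\bar U$ be their average, and let $U$ be uniform on their convex hull. The *$\delta$-smoothing* of $\varphi$ is the random flow

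$$\sigma(0)=(1-2\delta)\varphi+\delta\bar U+\delta U.$$

The affine hull of the chosen paths contains $\varphi$, so they cover its support. Their simplex has integer vertices, so its volume is at least $1/d!$. Consequently:

- $\sigma_e(0)\ge\delta/N$ on the support;
- $\sigma(0)$ has a density bounded by $(N/\delta)^d$;
- $\|\sigma(0)-\varphi\|_1\le2N\delta$.

**Lemma 7** There is an absolute constant $C_1\ge1$ with the following property. Put $\Lambda=\ln(N/(\rho\delta))$ and $T=\lceil C_1\rho^{-2}\Lambda\rceil$. Run (1) for $T$ iterations from the $\delta$-smoothing of $\varphi$. Then the number $F$ of edges $e\in E_b$ with $\sigma_e(T)\le\delta$ satisfies $EF\ge d/25$.

**Proof:** Put $\lambda=\kappa/60$, $\xi_t=\xi_{\sigma(t)}(x_t,y_t)$ and $X_t=X(\sigma(t-1),x_t,y_t)$. Note that $\xi_t$ is evaluated at the pheromone *after* iteration $t$. Define

$$W=\exp\sum_{t=1}^T\big(\lambda\xi_t-3\lambda^2d-X_t\big).$$

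*Backward estimate.* Write $\omega=(x_t,y_t)_{t\le T}$. We bound the density of $\sigma(0)$ by $(N/\delta)^d\mu(\sigma(0))$ and apply (4) in each iteration. This gives

$$EW\le\Big(\frac N\delta\Big)^d\sum_\omega\int(1-\rho)^{dT}\mu(\sigma(T))\prod_{t=1}^TQ_{\sigma(t)}(x_t,y_t)\exp(\lambda\xi_t-3\lambda^2d)\;d\sigma(0),$$

where the integral is over the possible values of $\sigma(0)$.

For fixed $\omega$, the map $\sigma(0)\mapsto\sigma(T)$ is affine with Jacobian $(1-\rho)^{dT}$. We change variables to $\sigma(T)$, which always satisfies $\sigma_e(T)\ge(1-\rho)^T\delta/N$.

Now fix $\sigma(T)$. Inverting (1) expresses $\sigma(t)$ through $\sigma(T)$ and the pairs of iterations $t+1,\dots,T$ only. This is where we use that the shares have no memory. Only sequences $\omega$ for which all $\sigma(t)$ are positive flows occur. Sum first over $(x_1,y_1)$, then over $(x_2,y_2)$, and so on. By Lemma 6(a), each summation contributes a factor at most $1$. Lemma 3 therefore gives

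$$\ln EW\le d\big(\Lambda+\ln(2\kappa T+2\Lambda)\big).\tag{8}$$

*Forward estimate.* Let $Y=\ln\mu(\sigma(T))-\ln\mu(\sigma(0))$. Summing Lemma 6(b) over the iterations gives
$$E\sum_t\xi_t\ge\frac{d\kappa T}{10}-EY-d.$$
By (5) and Lemma 2, $E\sum_tX_t\le8\exp(8)\kappa d$. Jensen's inequality gives $E\ln W\le\ln EW$. We insert these bounds and (8), divide by $\lambda$, and use $3\lambda=\kappa/20$. The result is

$$EY\ge\frac{d\kappa T}{20}-d-\frac{60d}{\kappa}\Big(8\exp(8)\kappa+\Lambda+\ln(2\kappa T+2\Lambda)\Big).\tag{9}$$

*Counting edges.* Vertices that do not branch cancel from $\mu$, so
$$Y=\sum_{v\text{ branching}}\ln\frac{\sigma_v(T)}{\sigma_v(0)}+\sum_{e\in E_b}\ln\frac{\sigma_e(0)}{\sigma_e(T)}.$$
Each vertex term is at most $\Lambda$. Each edge term is at most $\kappa T$, and it is at most $\Lambda$ if $\sigma_e(T)>\delta$. Hence $Y\le3d\Lambda+\kappa TF$. With (9) we get

$$EF\ge\frac d{20}-d\cdot O\Big(\frac{\Lambda+\ln C_1}{\rho\kappa T}\Big)\ge\frac d{20}-d\cdot O\Big(\frac{1+\ln C_1}{C_1}\Big).$$

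The implied constants are absolute, so a large $C_1$ gives $EF\ge d/25$. Q.E.D.

**Theorem 1** There is an absolute constant $C$ such that every two-ant colony of Definition 1, on every construction graph with $N$ edges, satisfies

$$P(T_s>t_\varepsilon)\le\varepsilon,\qquad t_\varepsilon=C\rho^{-2}\ln\frac N\varepsilon\,\ln\frac N{\rho\varepsilon},$$

for all $0<\varepsilon\le1/2$. In particular, $ET_s=O(\rho^{-2}\log N\log(N/\rho))$.

**Proof:** Put $J=\lceil50\ln(2N/\varepsilon)\rceil$ and $\delta=\varepsilon\rho/(12JN^2)$, and take $T$ from Lemma 7.

After $T$ iterations, $\tau(T)=(1-\rho)^T\tau(0)+(1-(1-\rho)^T)\varphi$ for a flow $\varphi$. Since $(1-\rho)^T\le\delta$, we have $\|\tau(T)-\varphi\|_1\le N\delta$. At this moment we start an auxiliary colony from $\varphi$, with the same functions $a_t$. It goes through $J$ phases, each with three steps.

1. Replace the current flow by its $\delta$-smoothing. If its dimension is zero, leave it unchanged.
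2. Perform $T$ iterations of (1), ending at a flow $\sigma$.
3. Replace $\sigma$ by the mean of a path drawn from $P_\sigma$, conditioned to avoid all edges with $\sigma_e\le\delta$.

After the last phase it follows (1) without further changes. The event excluded in step 3 has probability at most $N\delta<1$. So step 3 is well defined, and it changes the flow by at most $N^2\delta$ in $\ell_1$ norm.

Suppose step 3 removes $j$ of the $q\ge2$ edges leaving a vertex. Then the contribution of that vertex to the dimension drops by $\min(j,q-1)\ge j/2$. By Lemma 7, each phase multiplies the expected dimension by at most $49/50$. After $J$ phases the dimension is therefore positive with probability at most $N(49/50)^J\le\varepsilon/2$. If it is zero, the auxiliary colony builds a single path forever.

Couple the pairs built by the two colonies maximally in every iteration. As long as the pairs agree, each iteration multiplies the difference of the two pheromone vectors by $1-\rho$. The initial difference and all the replacements have total $\ell_1$ norm at most
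$$N\delta+J(2N+N^2)\delta\le3JN^2\delta.$$
By Lemma 1, applied to both ants, the pairs ever disagree with probability at most $6JN^2\delta/\rho=\varepsilon/2$.

Thus $T_s\le(J+1)T$ with probability at least $1-\varepsilon$. Since $\Lambda=O(\ln(N/(\rho\varepsilon)))$, the tail bound follows. Summing it over $\varepsilon=2^{-k}$, $k\ge1$, bounds the expectation. Q.E.D.

The graph enters only through $\log N$. The bound is thus polynomial even for exponentially large graphs, such as the complete decision tree of a problem on $n$ bits.

## V. RUNTIME ESTIMATION FOR THE COMPACT GENETIC ALGORITHM

Let $K\ge2$ be even. The cGA without margins keeps a vector $p\in\{0,1/K,\dots,1\}^n$, initially $(1/2,\dots,1/2)$. It draws two strings independently, with bit $j$ equal to $1$ with probability $p_j$. If $x$ is the winner and $y$ the loser, it moves to $p+(x-y)/K$. It terminates when $p\in\{0,1\}^n$.

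We only assume that the probability of each outcome of the comparison is a fixed function of the two strings. This covers every fixed objective, with or without independent evaluation noise.

The *numerical radius* of a matrix $R$ is $w(R)=\max_{\|z\|_2=1}|z^*Rz|$, over complex vectors $z$. We use the elementary bound $\|R\|_2\le2w(R)$ and Berger's power inequality $w(R^k)\le w(R)^k$ [21].

**Lemma 8** Let $A_t$ be the number of coordinates of $p$ outside $\{0,1\}$ after $t$ iterations. From any starting state, and for any integer $T\ge K$,
$$P(A_T>A_0/2)\le2\big(15\,T\exp(-T/K^2)\big)^{A_0}.$$

**Proof:** Coordinates in $\{0,1\}$ never change and can be absorbed into the comparison rule. So assume $A_0=n\ge1$.

The two samples are exchangeable. Hence the probability that $x$ wins and $y$ loses is $2s(x,y)P_p(x)P_p(y)$, where $s\ge0$ is a fixed function with $s(x,y)+s(y,x)=1$.

Let $\pi(u,u\pm1/K)=u(1-u)$ and $\pi(u,u)=1-2u(1-u)$ be the kernel of a neutral bit. For $\|p-p'\|_\infty\le1/K$, let $S(p,p')$ be the mean of $s(x,y)$ over pairs with $x-y=K(p'-p)$. In this mean, the common bits at coordinates with $p_j=p_j'$ are independent, and equal $1$ with probability $p_j^2/(p_j^2+(1-p_j)^2)$. Interchanging $p$ and $p'$ interchanges $x$ and $y$ and leaves these probabilities unchanged. The transition matrix therefore satisfies

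$$\Pi(p,p')=2S(p,p')\prod_j\pi(p_j,p_j'),\qquad S(p,p')+S(p',p)=1.\tag{10}$$

Put $\theta=(1-2/K^2)^{-1}$. Let $\nu(u)=1/(u(1-u))$ for interior $u$, let $\nu(0)=\nu(1)=T^2$, and let $\nu(p)=\prod_j\nu(p_j)$. Define a matrix $M$ on $\{0,1/K,\dots,1\}$ as follows.

- For interior $u,u'$, put $M(u,u')=\theta\sqrt{\nu(u)/\nu(u')}\,\pi(u,u')$.
- Put $M(0,0)=M(1,1)=1$.
- Between an endpoint and its interior neighbour, put $1/T$ in both directions.

All other entries are zero, and $M$ is symmetric. The interior part of $\theta\pi$ has the positive eigenvector $u(1-u)$ with eigenvalue $1$. So the interior block of $M$ has norm $1$, and $\|M\|_2\le1+2/T$.

Let $A(p')$ count the interior coordinates of $p'$, and define
$$R(p,p')=\theta^{A(p')}\sqrt{\nu(p)/\nu(p')}\;\Pi(p,p').$$
A coordinate that moves from an interior value $u$ to an endpoint has $\sqrt{\nu(u)}\,u(1-u)/T\le1/T$. By (10), it follows that $R(p,p')\le2S(p,p')\prod_jM(p_j,p_j')$. Hence $R+R^\top\le2M^{\otimes n}$ entrywise. As $R$ is nonnegative, $w(R)\le(1+2/T)^n$, and so $\|R^T\|_2\le2\exp(2n)$.

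We have $\nu(p)\ge1$ and $\sum_u\nu(u)\le2T^2+2K^2\le4T^2$. The Cauchy–Schwarz inequality gives
$$E\,\theta^{A_1+\dots+A_T}=\sum_{p'}R^T(p,p')\sqrt{\nu(p')/\nu(p)}\le2\exp(2n)(2T)^n\le2(15T)^n.$$
The sequence $A_t$ never increases. So $A_T>n/2$ implies $\theta^{A_1+\dots+A_T}\ge\exp(nT/K^2)$, and Markov's inequality completes the proof. Q.E.D.

**Theorem 2** For every fixed comparison rule, the cGA without margins terminates after at most
$$2(1+\log_2n)\,\lceil20K^2\ln K\rceil$$
iterations in expectation.

**Proof:** For $T=\lceil20K^2\ln K\rceil$ we have $15T\exp(-T/K^2)\le1/4$. By Lemma 8, each block of $T$ iterations at least halves the number of interior coordinates with probability at least $1/2$. At most $1+\log_2n$ halvings are needed. Q.E.D.

## VI. LOWER BOUNDS ON THE STAGNATION TIME

**Theorem 3** Let all initial pheromones and frequencies be $1/2$.

(a) Take a constant objective on $n\ge2$ bits, with ties won by the first sample. The iteration-best two-ant colony has $ET_s=\Omega(\rho^{-2}\log n)$. The cGA needs $\Omega(K^2\log n)$ expected iterations to terminate.

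(b) There is a noisy objective on one bit on which the iteration-best colony with three ants has $ET_s\ge\exp(\Omega(1/\rho))$ as $\rho\to0$.

**Proof:** (a) The bits evolve independently. Let $p$ be the probability of a $1$ at a given bit. One iteration multiplies $E[p(1-p)]$ by $\alpha=1-\rho^2$ for the colony and by $\alpha=1-2/K^2$ for the cGA. So the two samples of iteration $t+1$ differ at this bit with probability $\alpha^t/2$. For the largest $t$ with $\alpha^t\ge1/n$, they differ somewhere with probability at least $1-\exp(-1/2)$. Finally, $t+1>\ln n/\ln(1/\alpha)$.

(b) We use the effect of risk in winner-take-all contests studied in [22]. The bit value $0$ always scores $1$. The bit value $1$ scores $2$ with probability $2/5$ and $0$ otherwise, independently for each ant. The winner has bit value $1$ with probability
$$1-(1-2p/5)^3+(3p/5)^3=p+\frac{p(1-p)(5-7p)}{25}.$$
The pheromone $p$ moves by at most $\rho$ per iteration. Its drift is at least $\rho/500$ on $[0.3,0.4]$ and at most $-\rho/500$ on $[0.8,0.9]$. Hence $\exp(-p/(500\rho))$ is a supermartingale on the first interval, and $\exp(p/(500\rho))$ is one on the second.

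By optional stopping, an attempt to cross either interval outwards succeeds with probability at most $\exp(-(0.1-\rho)/(500\rho))$. At most one attempt begins in each iteration. So $p$ stays in $[0.3,0.9]$ for $\exp(\Omega(1/\rho))$ iterations with probability at least $1/2$. After stagnation, $p$ leaves this interval within $O(1/\rho)$ iterations. Q.E.D.

Thus, on $n$ bits, no problem delays stagnation of a two-ant colony by more than a factor $O(\log(n/\rho))$ beyond the constant problem of part (a). For the cGA the factor is $O(\log K)$.

## VII. VALUE CONVERGENCE ON DECEPTIVE PROBLEMS

Fix an objective. Let $T_v$ be the first iteration in which an optimum is built, with $T_v=\infty$ if there is none. The $n$-bit trap of [1] is $f(x)=|x|$ for $x\ne0^n$ and $f(0^n)=n+1$, where $|x|$ counts ones.

**Theorem 4** (a) Every two-ant colony satisfies $P(t_\varepsilon+1<T_v<\infty)\le\varepsilon$ for $0<\varepsilon\le1/2$.

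(b) Let $\mathcal F$ be a class of objectives on one construction graph. Suppose that no black-box algorithm with at most $B$ evaluations finds an optimum with probability at least $1/4$ on every member. Consider a two-ant colony whose shares are computed from its two evaluations. If $P(T_v<\infty)\ge1/2$ on every member, then
$$\rho^{-2}\log N\log(N/\rho)=\Omega(B).$$
For the cGA without margins, the same hypothesis on $n$-bit functions forces $K^2\log K\log(2n)=\Omega(B)$.

(c) On the $n$-bit trap, the iteration-best two-ant colony with fair tie-breaking and initial pheromones $1/2$ has
$$P(T_v<\infty)=O\big(\rho^{-2}n(n+\log(1/\rho))\,2^{-n}\big).$$

**Proof:** (a) If $T_v$ is finite, then $T_v\le T_s+1$. Apply Theorem 1.

(b) By (a), the colony stopped after $\lfloor t_{1/4}\rfloor+1$ iterations succeeds with probability at least $1/4$ on every member. It must therefore use more than $B$ evaluations. For the cGA, use Theorem 2 and Markov's inequality in the same way.

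(c) Until $0^n$ is built, the run coincides with a run on the objective $|x|$. In that run, let $Z_t=\prod_j(1-p_j(t))$ be the probability that an ant builds $0^n$. The winner $z$ has law $P_p(z)\psi(z)$, where $\psi$ is nondecreasing and has mean $1$ under $P_p$. The next value of $Z$ is nonincreasing in $z$ and has mean $Z_t$ under $P_p$.

Harris' inequality [23] states that a nondecreasing and a nonincreasing function have nonpositive covariance under a product measure. Hence $Z_t$ is a supermartingale, and $P(T_v\le t)\le2t\,2^{-n}$. Combine this with (a) for $\varepsilon=2^{-n}$. Q.E.D.

Part (b) turns every black-box lower bound into a restriction on the evaporation rate, even when unlimited time is allowed. It places Shapiro's observation [24], that the needle problem needs an exponentially small learning rate, under a general law for these two algorithms.

## VIII. CONCLUSIONS

For two-ant colonies with normalized memoryless updates, and for the cGA, without pheromone bounds or margins, the duration of the search has one bound valid for all problems. Up to a logarithmic factor, it is the time taken by genetic drift alone. A deceptive problem can lead such a colony to a wrong solution, but it cannot keep the colony undecided for much longer than a constant problem does.

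Whether the remaining logarithmic factor is needed is open. Our theorems do not cover best-so-far updates, pheromone bounds, heuristic factors in the choice rule, unnormalized deposits, or pheromone models that are not walks on an acyclic graph.
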